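# How Many Rounds of Feature Learning Clustering Needs: A Tight Analysis in Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressive learning, EM and full-batch gradient descent all access data through averages of features. For a mixture of $k$ Gaussians in $\mathbb R^d$ at the optimal separation $\Theta(\sqrt{\log k})$, the existing guarantee for a Fourier sketch is exponential in $d$, while polynomial algorithms revise their features about $\log k$ times. We determine how many revisions are needed when the distances between the means are comparable and $\log^2k\le d\le k$. For every number of rounds $r$, the optimal cost of localizing the means is
$$k^{\Theta\left(1+(\log d)^{1/r}/r\right)},$$
and one further round recovers the parameters. Hence $(1+o(1))\log\log d/\log\log\log d$ rounds are necessary and sufficient for polynomial cost. The lower bound covers arbitrary bounded features, and the same trade-off holds under local differential privacy. Both bounds rest on the Hermite expansion of a class-averaged feature in the class mean.

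## 1 Introduction

Many learning procedures never store individual examples. They choose a feature map, average it over the data, and use the result to choose the next feature map. Compressive learning stops after one such average, called a *sketch* [10]. EM and gradient descent take one in each iteration. Every round costs a pass over the data or an exchange with its owners, so the number of rounds is a basic resource.

Gaussian mixtures show how much depends on this resource. Separation of order $\sqrt{\log k}$ is the threshold for learning $k$ spherical components from polynomially many samples [15]. Gribonval et al. [10] reach this separation in one round, but with a sketch of size exponential in $d$. Polynomial algorithms at or near the threshold build their features in about $\log k$ successive stages [5, 14]. This leaves the following question.

> At the optimal separation, **how many rounds of feature learning** are needed for polynomial cost, and **how much does each round save**?

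Our starting point is the analysis of feature transfer by Yoo et al. [16]. They describe the features after one gradient step by a random part and a *spike component*, which is a polynomial in inner products with learned directions. Using Hermite expectations under non-centered Gaussians, they write class-averaged features as polynomials in the class mean. The spike component then separates unseen classes only when they align with the learned directions. We develop this idea for unlabeled data and many rounds (Section 3). None of their theorems is used in our proofs.

First, we show that features which are not yet aligned with a subspace see only low-order moments of the classes inside it. Nesting such subspaces forces any learner to uncover one level per round (Section 4.1).

Second, we turn the spike component into an algorithm. Each round raises the current features to a tensor power and extracts new spike directions. When only a small power is affordable, we can reweight the mixture in favor of a target class. This can happen only a limited number of times, and the resulting bound matches the lower bound (Section 4.2).

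Our contributions are as follows.

- We determine the cost of $r$-round localization up to a constant factor in the exponent, uniformly in $r$.
  - Two rounds cost $k^{\Theta(\sqrt{\log d})}$, and no constant number of rounds gives polynomial cost.
  - Polynomial cost begins at $(1+o(1))\log\log d/\log\log\log d$ rounds, for both localization and parameter recovery.
- We obtain the same trade-off for the number of users of a locally private protocol.

### 1.1 Related Works

**Compressive Mixture Modeling.** Gribonval et al. [10] prove a trade-off for a single Fourier sketch. Its size is roughly $k^2d$ at separation $\sqrt{d\log k}$ and exponential in $d$ at separation $\sqrt{\log k}$. Belhadji and Gribonval [2] remove the need for importance sampling in this analysis. These works do not consider adaptive sketches, and the quantitative multi-round formulation is ours.

**Learning Separated Gaussians.** Dasgupta and Schulman [4] show that two EM iterations, initialized at sample points, suffice at separation about $d^{1/4}$. Liu and Li [14] give a polynomial-time algorithm at separation $(\log k)^{1/2+c}$. Diakonikolas and Kane [5] reach $\sqrt{\log k}$ when the distances between means are comparable, which is our setting. The latter two works are closest to our upper bound. They estimate Hermite tensors inside recursively learned low-dimensional subspaces, raising the degree by one per stage. We borrow this device and need exponentially fewer stages, although our algorithm does not run in polynomial time. Reweighting by squared linear forms is familiar from sum-of-squares rounding [1].

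**Statistical Queries and Interaction.** Our model is the statistical query model [13] with bounded adaptivity. Separations between one round and several are known for masked parities [12] and large-margin halfspaces [3]. Hiding a moment-matching distribution in a random subspace is a standard lower-bound technique [6, 7], and separated spherical designs appear in [8]. Our round-by-round argument is in the spirit of pointer chasing, which has been used for local privacy [11]. We know of no earlier super-constant round lower bound for spherical Gaussian mixtures.

## 2 Problem Statement

**Notations.** We write $|\cdot|$ for the Euclidean norm of a vector or tensor and $\|\cdot\|$ for the operator norm. For $y\ne0$, let $\bar y=y/|y|$. The uniform measure on $\mathbb S^{D-1}$ is $\sigma_D$, and $g$ is a standard Gaussian vector. Logarithms are natural.

**Data.** A point is $x=\mu+g$, where $\mu\sim\nu$ is independent of $g$ and the mixing measure $\nu$ is unknown.

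**Assumption 2.1 (Mixture).** Fix $\kappa\ge1$ and put $R=\kappa\Delta$. The measure $\nu$ belongs to the class $\mathcal M$ of probability measures $\sum_lp_l\delta_{\mu_l}$ with
$$p_l\ge1/k,\qquad |\mu_l|\le R,\qquad|\mu_l-\mu_{l'}|\ge\Delta\quad(l\ne l').$$
In particular, there are at most $k$ components.

**Assumption 2.2 (Regime).** The integer $k$ is sufficiently large, $\log^2k\le d\le k$, and $\Delta=\gamma\sqrt{\log k}$ with $\gamma\ge1$.

**Learning in Rounds.** In each of $r$ rounds, the learner chooses a measurable feature map $\Phi:\mathbb R^d\to[-1,1]^N$. The choice may depend on earlier answers and on internal randomness. The learner receives a vector within $\tau$ of $\mathbb E\Phi(x)$ in every coordinate, and must succeed for all such answers. Its **cost** is $N/\tau^2$. Computation is unrestricted.

Empirical averages over $O(\tau^{-2}\log(2Nr))$ fresh points implement a round. A gradient step on any model with $N$ parameters, bounded per-example gradients and precision $\tau$ is one round.

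## 3 Feature Decomposition

Let $\psi(\mu)=\mathbb E\Phi(\mu+g)$ be the class-averaged feature. The Hermite tensors satisfy the non-centered identity $\mathbb EH_q(\mu+g)=\mu^{\otimes q}$. Expanding a bounded map as $\Phi=\sum_qT_q[H_q]/\sqrt{q!}$, with $T_q$ symmetric in its $q$ arguments, gives
$$\psi(\mu)=\sum_{q\ge0}\frac{T_q[\mu^{\otimes q}]}{\sqrt{q!}},\qquad\sum_q|T_q|^2=\mathbb E|\Phi(g)|^2.\tag{1}$$
The coefficients have bounded total norm, so they cannot align with the high tensor powers of most directions.

**Lemma 3.1 (Unaligned Classes).** Let $\Phi:\mathbb R^D\to\mathbb R^N$ satisfy $|\Phi|\le1$. Let $\xi,\xi'$ be probability measures on $\mathbb S^{D-1}$ with equal moments up to degree $t\ge1$, and let $O$ be a Haar orthogonal matrix. If $\rho=2e\Delta^4/(tD)\le1/4$, then
$$\mathbb E_O\Big|\int\psi(\Delta Ow)\,d(\xi-\xi')(w)\Big|\le2\rho^{t/4}.$$

In contrast, a high-order moment along a known direction is cheap. Define the lift
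$$u(\mu)=\tfrac1{\sqrt2}(1,\mu/R)\in\mathbb R^{d+1},$$
so that $\frac12\le|u(\mu)|^2\le1$ when $|\mu|\le R$.

**Definition 3.2 (Spike Feature).** A *spike feature* of degree $t$ is a map $v(\mu)=A\,u(\mu)^{\otimes t}$ with $\|A\|\le1$. The rows of $A$ are its *spike directions*.

**Lemma 3.3 (Aligned Moments).** Let $P(\mu)=\langle T,u(\mu)^{\otimes q}\rangle$ with $|T|\le1$. One scalar feature with tolerance $\frac14\eta^2e^{-q^2/(2R^2)}$ estimates $\mathbb E_\nu P$ to within $\eta$.

Both lemmas are proved in Appendix B. Since $R^2\ge\log k$, each moment of degree $O(\log k)$ has polynomial cost. The difficulty is to discover which of the $d^{O(\log k)}$ moments to request.

## 4 Feature Analysis

### 4.1 Separability Analysis

The lower bound applies even when the learner may output a long list of rough guesses.

**Theorem 4.1 (Lower Bound).** Fix $a\ge1$. Under Assumptions 2.1 and 2.2, suppose that an $r$-round learner outputs at most $k^a$ points. Suppose also that, for every $\nu\in\mathcal M$, with probability at least $1/2$ every mean is within $\Delta/2$ of an output point. Then
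$$\frac{\log(N/\tau^2)}{\log k}\ge\max\left\{1,\ \frac cr\Big(\frac{\log d}{\log(e\gamma^2)}\Big)^{1/r}\right\},$$
where $c>0$ depends only on $a$.

The proof is in Appendix C. The means are the leaves of a tree of subspaces of depth $r$. The children of each subspace jointly reproduce the low-order moments of its uniform measure. By Lemma 3.1, a round can reveal a subspace while saying almost nothing about how its children are oriented. The $r$ levels share the $k$ components multiplicatively, which produces the factor $1/r$.

### 4.2 Spike Component Analysis

**Theorem 4.2 (Upper Bound).** Under Assumptions 2.1 and 2.2, there are constants $a,C,\gamma_0$, depending only on $\kappa$, with the following properties.

1. For every $r\ge1$, a deterministic $r$-round learner of cost at most $k^{C(1+(\log d)^{1/r}/r)}$ outputs at most $k^a$ points, and every mean is within $\Delta/20$ of one of them.
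2. If $\gamma\ge\gamma_0$, one further round of cost $k^C$ recovers the number of components, every mean to within $\Delta/k$, and every weight to within $1/k^2$.

We call the first task *localization* and the second *parameter recovery*. The proof is in Appendix D.

**Note 4.3 (Why Reweighting Helps).** Suppose the current spike feature has dimension $k^\alpha$. A budget of $k^{O(B)}$ lets us multiply its degree by $B/\alpha$. Using only $\alpha=O(1)$ gives $O(\log\log d)$ rounds at polynomial cost.

If $\alpha$ is large, however, the mixture is spread over many directions. A suitable reweighting then raises the relative weight of a target component by roughly $k^{\Omega(\alpha)}$. That weight starts at $1/k$ or more and cannot exceed one. A typical round therefore has $\alpha=O(1/r)$ and multiplies the degree by $\Omega(Br)$.

### 4.3 Round Complexity

**Corollary 4.4 (Optimal Trade-off).** Fix $\kappa$ and $\gamma$. The optimal cost of $r$-round localization is $k^{\Theta(1+(\log d)^{1/r}/r)}$, with constants independent of $r$. For every sufficiently large constant $C'$, the least number of rounds that permits cost $k^{C'}$ is
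$$(1+o(1))\frac{\log\log d}{\log\log\log d}.$$
If $\gamma\ge\gamma_0$, the same threshold holds for parameter recovery.

**Corollary 4.5 (Local Privacy).** Fix $\kappa$ and $\gamma$. Consider $r$-round protocols in which each user holds one independent point and sends one discrete, $1$-differentially private message. The optimal number of users for localization with probability $2/3$ is $k^{\Theta(1+(\log d)^{1/r}/r)}$.

The proofs are in Appendix E.

## 5 Conclusion

Features see high-order structure only along directions with which they already align, and each round extends that alignment by a limited factor. We determined this factor for Gaussian mixtures at the optimal separation. The result is a tight trade-off between rounds and cost, together with the leading constant in the number of rounds required for polynomial cost.

### 5.1 Limitations and Future Works

*First*, the upper bound assumes that $R/\Delta$ is bounded. The lower bound also applies to the larger class with unrestricted radius, but we do not match it there. *Second*, our algorithm uses exhaustive search between rounds. Whether the optimal trade-off is attainable with comparable running time remains open. *Finally*, for a fixed $r$, our bounds for parameter recovery differ by one round.

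## References

[1] B. Barak, P. Kothari, D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. STOC, 2017.

[2] A. Belhadji, R. Gribonval. Revisiting RIP guarantees for sketching operators on mixture models. JMLR, 2024.

[3] Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. STOC, 2020.

[4] S. Dasgupta, L. Schulman. A two-round variant of EM for Gaussian mixtures. UAI, 2000.

[5] I. Diakonikolas, D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. Preprint, 2024.

[6] I. Diakonikolas, D. Kane, T. Pittas, N. Zarifis. SQ lower bounds for learning bounded covariance GMMs. arXiv:2306.13057.

[7] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.

[8] I. Diakonikolas, D. Kane, Y. Sun. SQ lower bounds for learning mixtures of linear classifiers. arXiv:2310.11876.

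[9] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

[10] R. Gribonval, G. Blanchard, N. Keriven, Y. Traonmilin. Statistical learning guarantees for compressive clustering and compressive mixture modeling. arXiv:2004.08085.

[11] M. Joseph, J. Mao, S. Neel, A. Roth. The role of interactivity in local differential privacy. FOCS, 2019.

[12] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM J. Comput., 2011.

[13] M. Kearns. Efficient noise-tolerant learning from statistical queries. JACM, 1998.

[14] A. Liu, J. Li. Clustering mixtures with almost optimal separation in polynomial time. STOC, 2022.

[15] O. Regev, A. Vijayaraghavan. On learning mixtures of well-separated Gaussians. FOCS, 2017.

[16] H. B. Yoo, S. Lee, C. Jang, D.-S. Han, J. Kim, S. Lim, B.-T. Zhang. How classifier features transfer to downstream: An asymptotic analysis in a two-layer model. arXiv:2611.39441.

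## A Additional Notations

We write $E_\#\xi$ for the image of a measure $\xi$ under a map $E$. The Hermite tensors are $H_q(x)=\mathbb E(x+\mathrm ig)^{\otimes q}$. For symmetric tensors $T,T'$, they satisfy
$$e^{\langle\mu,x\rangle-|\mu|^2/2}=\sum_q\frac{\langle H_q(x),\mu^{\otimes q}\rangle}{q!},\qquad\mathbb E\langle T,H_q(g)\rangle\langle T',H_{q'}(g)\rangle=q!\,\langle T,T'\rangle\mathbf 1_{q=q'}.$$
Equation (1) follows by writing $\psi(\mu)=\mathbb E[\Phi(g)e^{\langle\mu,g\rangle-|\mu|^2/2}]$.

We use the spherical cap bound $\sigma_D\{w:w_1\ge s\}\le e^{-Ds^2/2}$ for $0\le s<1$ [9]. If $|\Delta w-z|\le\Delta/2$, then $\langle w,\bar z\rangle\ge\sqrt3/2$. Hence, for every $z$,
$$\sigma_D\{w:|\Delta w-z|\le\Delta/2\}\le e^{-3D/8}.\tag{2}$$

## B Proofs of Lemmas 3.1 and 3.3

**Proof of Lemma 3.1.** Let $w,w'\sim\sigma_D$ be independent, and put $\Sigma_q=\mathbb E(ww^\top)^{\otimes q}$. Bounding the operator norm by the Frobenius norm gives
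$$\|\Sigma_q\|^2\le\mathbb E\langle w,w'\rangle^{2q}=\frac{(2q-1)!!}{D(D+2)\cdots(D+2q-2)}\le\frac{2^qq!}{D^q}.$$
For $q>t$, the $q$-th term of (1) at $\mu=\Delta w$ therefore has squared $L^2(\sigma_D)$ norm at most
$$|T_q|^2\frac{\Delta^{2q}}{q!}\|\Sigma_q\|\le|T_q|^2\Big(\frac{2e\Delta^4}{qD}\Big)^{q/2}\le|T_q|^2\rho^{q/2}.$$
By the triangle and Cauchy–Schwarz inequalities, the sum of these terms has $L^2$ norm at most $(\sum_{q>t}\rho^{q/2})^{1/2}\le\rho^{t/4}$.

The terms with $q\le t$ cancel between $\xi$ and $\xi'$. For each fixed unit vector $w$, the vector $Ow$ has law $\sigma_D$. Each of the two measures thus contributes at most $\rho^{t/4}$ in expectation. ∎

**Proof of Lemma 3.3.** Put $\tilde P(x)=\mathbb EP(x+\mathrm ig)$. Taylor expansion at $\mu$ gives
$$\tilde P(\mu+g)=\sum_i\langle\nabla^iP(\mu),H_i(g)\rangle/i!.$$
For $|\mu|\le R$ we have $|\nabla^iP(\mu)|\le(q/(\sqrt2R))^i$. Hence
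$$\mathbb E\tilde P(\mu+g)=P(\mu),\qquad\mathbb E\tilde P(\mu+g)^2=\sum_i\frac{|\nabla^iP(\mu)|^2}{i!}\le V:=e^{q^2/(2R^2)}.$$
Clipping $\tilde P$ at $\pm2V/\eta$ changes its mean by at most $\eta/2$. Rescale the clipped function to $[-1,1]$ and request it with tolerance $\eta^2/(4V)$. This adds an error of at most $\eta/2$. ∎

## C Proof of Theorem 4.1

We need well-separated subspaces that jointly imitate a sphere.

**Lemma C.1 (Separated Subspace Design).** Let $n=\binom{D+t}{t}$ and $J=64n^2$. Suppose that $J\le k$, $D\ge200\log k$ and $1\le D'\le D/300$. Then there are linear isometries $E_1,\dots,E_J:\mathbb R^{D'}\to\mathbb R^D$ and weights $\omega_i\ge1/(2J)$ summing to one such that:

1. $\sum_i\omega_i(E_i)_\#\sigma_{D'}$ and $\sigma_D$ have equal moments up to degree $t$;
2. $\|E_i^\top E_{i'}\|\le1/2$ for $i\ne i'$.

The lemma is proved in Section C.1.

**Proof of Theorem 4.1.**

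**A basic bound.** Take $\nu=(1-1/k)\delta_0+\delta_{\Delta w}/k$ with $w\sim\sigma_d$. If $\tau\ge2/k$, every round can be answered as if $\nu=\delta_0$. By (2), the learner then succeeds with probability at most $k^ae^{-3d/8}<1/2$. Therefore
$$N/\tau^2\ge k^2/4\ge k.\tag{3}$$

**Parameters.** Put $\ell=\log k$ and $\Lambda_0=\log(d/\ell)$, so that $\frac12\log d\le\Lambda_0\le\ell$. Let $\Lambda_*=C_a\log(2r)\log(e\gamma^2)$, with $C_a$ large enough that
$$e^\Lambda\ge\max\{64e\gamma^4r\Lambda,\ 600(a+1)\}\quad\text{for all }\Lambda\ge\Lambda_*.\tag{4}$$
Let $Q=(\Lambda_0/\Lambda_*)^{1/r}$. Since $(2C_a\log2r)^{1/r}$ is bounded in $r$, it suffices to prove $N/\tau^2\ge k^{Q/(128r)}$. By (3), we may assume $Q\ge16r$. In particular, $16^r\le\ell$. Define
$$\Lambda_j=\Lambda_0Q^{-j},\qquad D_j=\lfloor\ell e^{\Lambda_j}\rfloor\quad(0\le j\le r),\qquad D_{r+1}=1,$$
$$t_j=\Big\lfloor\frac{\ell}{8r\Lambda_j}\Big\rfloor\quad(1\le j\le r).$$
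Then $D_0=d$, $D_{j+1}\le D_j/300$ and $D_r\ge300(a+1)\ell$. The degrees $t_j$ are nondecreasing. Since $\ell/(8r\Lambda_j)\ge Q/(8r)\ge2$, they satisfy $t_j\ge\ell/(16r\Lambda_j)$. By (4),
$$\binom{D_j+t_j}{t_j}\le\big(32er\Lambda_je^{\Lambda_j}\big)^{t_j}\le e^{2\Lambda_jt_j}\le k^{1/(4r)},\tag{5}$$
$$\rho_j:=\frac{2e\Delta^4}{t_jD_{j-1}}\le64e\gamma^4r\Lambda_je^{-\Lambda_{j-1}}\le e^{-\Lambda_{j-1}/2}.$$
In particular, $\rho_j\le1/4$ and
$$\rho_j^{t_j/4}\le k^{-Q/(128r)}.\tag{6}$$

**The hard mixture.** For $1\le j\le r$, apply Lemma C.1 with $(D,D',t)=(D_j,D_{j+1},t_j)$. This gives isometries $E_{j,i}$ and weights $\omega_{j,i}$. By (5), there are at most $64k^{1/(2r)}$ of them. At level $0$, use a single isometry $E_{0,1}:\mathbb R^{D_1}\to\mathbb R^d$ with weight one.

Draw independent Haar matrices $O_j\in O(D_j)$ for $0\le j\le r$, and define
$$\mathcal T_j\xi=\sum_i\omega_{j,i}(O_jE_{j,i})_\#\xi,\qquad\xi_j=\mathcal T_j\cdots\mathcal T_r\sigma_1.$$
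Let $\nu$ be $\xi_0$ dilated by $\Delta$. Since $\sigma_1$ is uniform on $\{\pm1\}$, the atoms of $\nu$ are indexed by $(i_1,\dots,i_r,\pm)$. Each has weight at least $\frac12128^{-r}k^{-1/2}\ge1/k$.

If two index sequences first differ at level $j$, the corresponding unit vectors have inner product at most $1/2$ by Lemma C.1. If they differ only in sign, the vectors are antipodal. The atoms are thus $\Delta$-separated, and $\nu\in\mathcal M$.

By downward induction, $\xi_j$ matches $\sigma_{D_j}$ up to degree $t_j$ for $1\le j\le r$. Indeed, $\xi_{j+1}$ matches $\sigma_{D_{j+1}}$ up to degree $t_j$, where $\xi_{r+1}=\sigma_1$. Lemma C.1 and the rotation invariance of $\sigma_{D_j}$ complete the step.

**Answering the rounds.** Let $\nu_j$ be $\mathcal T_0\cdots\mathcal T_{j-1}\sigma_{D_j}$ dilated by $\Delta$. Consider the *ideal run*, in which round $j$ is answered exactly under $\nu_j$. Condition on the learner's randomness. The measure $\nu_j$ depends only on $O_0,\dots,O_{j-1}$, so the feature map $\Phi_j$ depends only on $O_0,\dots,O_{j-2}$.

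The difference $\nu-\nu_j$ is a convex combination of signed measures
$$(\Delta\,G\,O_{j-1}E_{j-1,i})_\#(\xi_j-\sigma_{D_j}),$$
where each isometry $G:\mathbb R^{D_{j-1}}\to\mathbb R^d$ is determined by $O_0,\dots,O_{j-2}$. The matrix $O_{j-1}$ is independent of $(\Phi_j,G,\xi_j)$. Apply Lemma 3.1 in dimension $D_{j-1}$ to the feature map
$$y\mapsto N^{-1/2}\,\mathbb E\,\Phi_j\big(Gy+(I-GG^\top)g\big).$$
By (6), the expected Euclidean distance between the ideal answer and the true mean of $\Phi_j$ is at most $2\sqrt N\,k^{-Q/(128r)}$. By Markov's inequality, some ideal answer is invalid with probability at most
$$2r\sqrt N\,\tau^{-1}k^{-Q/(128r)}.\tag{7}$$
Let the actual oracle return the ideal answers as long as they are valid, and exact answers afterwards.

**The last level stays hidden.** The output of the ideal run is independent of $O_r$. Given the other matrices, an atom with a fixed index is uniform on a sphere of radius $\Delta$ in a subspace of dimension $D_r$. Project the output points onto this subspace and apply (2). The ideal run succeeds with probability at most $k^ae^{-3D_r/8}\le1/4$.

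The quantity (7) must therefore be at least $1/4$, which gives $N/\tau^2\ge k^{Q/(64r)}/(64r^2)$. Multiply this inequality by (3) and use $k\ge64r^2$. Taking square roots yields $N/\tau^2\ge k^{Q/(128r)}$. ∎

### C.1 Proof of Lemma C.1

On the set of isometries $E:\mathbb R^{D'}\to\mathbb R^D$, consider the functions $E\mapsto\int P(Ew)\,d\sigma_{D'}(w)$ with $\deg P\le t$. They form a space of dimension at most $n$ that contains the constants and is invariant under $O(D)$.

Let $z(E)$ be the vector of values of an orthonormal basis of this space under Haar measure. The action of $O(D)$ is transitive, so $|z(E)|^2$ is constant. It therefore equals the dimension, which is at most $n$.

Draw $E_1,\dots,E_J$ independently from Haar measure. Put $z_i=z(E_i)$, $b=\mathbb Ez-\frac1J\sum_iz_i$ and $\Sigma=\frac1J\sum_iz_iz_i^\top$. Then $\mathbb E|b|^2\le n/J$ and $\mathbb E\|\Sigma-I\|_F^2\le n^2/J$. With probability at least $1/2$, both $|b|\le1/(4\sqrt n)$ and $\|\Sigma-I\|\le1/4$ hold. On this event, set
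$$\omega_i=\frac{1+\langle z_i,\Sigma^{-1}b\rangle}{J}\ge\frac2{3J}.$$
Then $\sum_i\omega_iz_i=\mathbb Ez$. The Haar average of $E_\#\sigma_{D'}$ is $\sigma_D$, so this proves property 1 and shows that the weights sum to one.

For property 2, take a $1/4$-net of $\mathbb S^{D'-1}$ with at most $9^{D'}$ points. The norm $\|E_i^\top E_{i'}\|$ is at most twice the maximum of $\langle E_iw,E_{i'}w'\rangle$ over net points $w,w'$. By the cap bound, property 2 fails with probability at most
$$J^2\,81^{D'}e^{-D/32}\le k^2e^{-D/64}<1/2.$$
Both properties hold together with positive probability. ∎

## D Proof of Theorem 4.2

We use two elementary lemmas, proved in Section D.5.

**Lemma D.1 (Packing).** Let $M\succeq0$ with $\operatorname{tr}M\le Z$. Suppose unit vectors $y_1,\dots,y_n$ satisfy $y_i^\top My_i\ge\theta>0$ and $|\langle y_i,y_{i'}\rangle|\le\theta/(2Z)$ for $i\ne i'$. Then $n\le2Z/\theta$.

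**Lemma D.2 (Spectral Tail).** Let $y$ be a unit vector, $M\succeq\beta yy^\top$ with $\beta>0$, and $\|M-\hat M\|\le\eta$ with $\hat M\succeq0$. If $\Pi$ projects onto the eigenspaces of $\hat M$ with eigenvalues in $[0,\lambda]$, then $|\Pi y|^2\le(\lambda+\eta)/\beta$.

### D.1 The Algorithm

**Parameters.** Put
$$\delta=\frac1{20\kappa},\qquad\varepsilon=\frac{\delta^2}{32},\qquad L=\lceil16\delta^{-2}\log4k\rceil.$$
Choose an integer $K=K(\kappa)$ with $4^L\le k^K$. Set
$$F=4K+4,\qquad\eta=k^{-4F},\qquad B=B_0\big(1+(\log d)^{1/r}/r\big),$$
where $B_0$ is sufficiently large in terms of $\kappa$. The other parameters do not depend on $B_0$. We may assume $2L\le k$.

**Nodes.** The learner grows a tree and processes all nodes of depth $j$ in round $j+1$. A node carries:

- a spike feature $v=Au^{\otimes t}$ of degree $t<L$ and dimension at most $k^\alpha$;
- a *window* $W$, which is a function from the ball $\{|\mu|\le R\}$ to $[0,1]$;
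- numbers $Z>0$ and $\phi\ge0$.

The root has $v=u$, $t=1$, $W=1$, $Z=1$, $\phi=0$ and $\alpha=\log(d+1)/\log k$. At depth $j\ge1$ we will have $\phi\in\{0,\frac1j,\frac2j,\dots\}$ and $\alpha=\phi+\frac1j$.

**Measurements.** Let $m=\lfloor B/\alpha\rfloor$. If $mt\ge L$, call the node *terminal* and lower $m$ to $\lceil L/t\rceil$. In either case, $mt<2L$. Use Lemma 3.3 to estimate every entry of
$$M=\mathbb E_\nu\big[W(vv^\top)^{\otimes m}\big],\qquad M^+=\mathbb E_\nu\big[W(vv^\top)^{\otimes(m+1)}\big]$$
to within $\frac12\eta k^{-\alpha(m+1)}$.

Let $\mathcal V_j\subset\mathcal M$ be the set of measures that agree with all estimates of the first $j$ rounds to these accuracies. It contains $\nu$. After round $j+1$, choose $\hat\nu\in\mathcal V_{j+1}$, and use hats for matrices computed under $\hat\nu$. The versions of $M$, or of $M^+$, under two members of $\mathcal V_{j+1}$ differ by at most $\eta$ in operator norm.

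**Children of a nonterminal node.** Put $j'=j+1$ and $S=3Fj'$. For each $s\in\{1,\dots,S\}$, the admissible new windows are as follows.

- If $\phi=0$, take $W'=W$ and $Z'=Z$.
- If $\phi>0$, take $Z'=2Zk^{-\phi}$ and $W'=W\langle c,v\rangle^2$ for any $c$ in the list $\mathcal L_s$ defined next.

Call a unit vector $c$ *$s$-eligible* if
$$\langle c^{\otimes m},\hat Mc^{\otimes m}\rangle\ge\theta_s:=\frac{Z'k^{-s/j'}}{2S}.$$
Choose nested lists $\mathcal L_1\subset\dots\subset\mathcal L_S$, where $\mathcal L_s$ is a maximal set of $s$-eligible vectors with pairwise $\langle c,c'\rangle^2<k^{-\phi/2}$.

For an admissible pair $(s,W')$, let $M'=\mathbb E_\nu[W'(vv^\top)^{\otimes m}]$. This is either $M$ or a compression of $M^+$, so it too is determined to within $\eta$. Let $\Pi$ be the spectral projector of $\hat M'$ for the interval
$$\big(Z'k^{-s/j'},\ Z'k^{-(s-1)/j'}\big].$$
If $\Pi\ne0$, create a child with window $W'$, number $Z'$, and
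$$v'=\Pi v^{\otimes m},\qquad t'=mt,\qquad\phi'=\frac{s-1}{j'},\qquad\alpha'=\frac s{j'}.$$
Here $v'$ is written in an orthonormal basis of the range of $\Pi$. **Discard** the child if the sum of the values of $\phi$ on its path, including its own, exceeds $F$.

**Output of a terminal node.** Let $\Pi$ project onto the range of $\hat M$. Output a maximal set of points $\mu$ in the ball of radius $R$, at pairwise distances greater than $\delta R$, that satisfy
$$\big|\Pi A^{\otimes m}\bar u(\mu)^{\otimes mt}\big|^2\ge\tfrac12e^{-2\varepsilon L}.\tag{8}$$

### D.2 Depth and Cost

We index the quantities along a path by depth. Retained nodes have $\alpha\le F+1$. For large $B_0$, every nonterminal node therefore has $m\ge B/(2\alpha)\ge2$. Consequently,
$$2^j\le t_j<L,\qquad\sum_{i\le j}t_i<2L,\qquad k^{-F}\le Z_j\le2^jk^{-\sum_{i<j}\phi_i}.\tag{9}$$
These bounds also hold for a child before the decision to discard it.

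**An invariant.** Every node of depth $j$, retained or not, satisfies
$$\mathbb E_{\nu'}W\le Z,\qquad\big\|\mathbb E_{\nu'}[Wvv^\top]\big\|\le2Zk^{-\phi}\qquad\text{for all }\nu'\in\mathcal V_j.\tag{10}$$
This is clear at the root. For a child, the bound $\mathbb E_{\nu'}W'\le Z'$ follows from the parent's first inequality if $\phi=0$, and from its second if $\phi>0$. Since $|v|\le1$, we get $\operatorname{tr}\hat M'\le Z'$. Hence $\operatorname{rank}\Pi\le k^{\alpha'}$, as required of a node. Finally, since $Z'k^{-\phi'}\ge k^{-4F}=\eta$,
$$\big\|\mathbb E_{\nu'}[W'v'v'^\top]\big\|\le Z'k^{-\phi'}+\eta\le2Z'k^{-\phi'}.$$

**Number of rounds.** Suppose that a node of depth $r$ exists. Along its path,
$$\prod_{j=1}^{r-1}\alpha_j=\frac1{(r-1)!}\prod_{j=1}^{r-1}(1+j\phi_j)\le\frac{e^{rF}}{(r-1)!}.$$
Using $(r-1)!\ge(r/(2e))^r$ and $\alpha_0\le2\log d/\log k$, we obtain
$$t_r\ge\prod_{j=0}^{r-1}\frac B{2\alpha_j}\ge\Big(\frac{Br}{4e^{F+1}}\Big)^r\frac{\log k}{2\log d}\ge K\log k\ge L,$$
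provided $B_0\ge8Ke^{F+1}$. This contradicts (9). The algorithm thus uses at most $r$ rounds.

**Number of nodes.** Consider a nonterminal node with $\phi>0$. Then $\phi\ge1/j$ and $\phi\ge\alpha/2$. Distinct members of $\mathcal L_s$ satisfy
$$|\langle c^{\otimes m},c'^{\otimes m}\rangle|\le k^{-\phi m/4}\le k^{-B/16}\le\frac{k^{-\phi-s/j'}}{2S}=\frac{\theta_s}{2Z}.$$
The last inequality holds for $B_0\ge16(4F+1)$, because $2S\le k$. Since $\operatorname{tr}\hat M\le Z$, Lemma D.1 gives
$$|\mathcal L_s|\le2Sk^{\phi+s/j'}\le2Sk^{2\phi+\phi'}.$$
When $\phi=0$, there is only one window.

There are at most $(3Fj)^j$ sequences $(s_1,\dots,s_j)$. Each gives at most $(6Fj)^jk^{3F}$ retained nodes of depth $j$, because $\sum_i\phi_i\le F$. Since $j\le\log_2L$, the tree has at most $k^{3F+1}$ retained nodes for large $k$.

**Size of the output.** For two points of the ball at distance greater than $\delta R$, the lifts satisfy
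$$|u|^2|u'|^2-\langle u,u'\rangle^2\ge\frac{|\mu-\mu'|^2}{4R^2}\ge\frac{\delta^2}4.$$
The first inequality keeps only the terms of Lagrange's identity that involve the constant coordinate. Since $mt\ge L$ at a terminal node,
$$|\langle\bar u,\bar u'\rangle|^{mt}\le e^{-\delta^2L/8}\le\frac{e^{-2\varepsilon L}}{4k}.$$
The measure $\hat\nu$ has at most $k$ atoms, so $(A^{\otimes m})^\top\Pi A^{\otimes m}$ has trace at most $k$. By Lemma D.1, the node outputs at most $4ke^{2\varepsilon L}\le32k^2$ points. We may therefore take $a=3F+4$.

**Cost.** Each node requests $k^{O(B)}$ entries to accuracy $k^{-O(B)}$. Each entry has the form $\mathbb E_\nu\langle T,u^{\otimes q}\rangle$ with $|T|\le1$ and $q\le8L$. Since $R^2\ge\log k$, Lemma 3.3 gives $N/\tau^2=k^{O(B)}$.

### D.3 Correctness

Fix a mean $\mu_*$ of $\nu$, and use a star for evaluation at $\mu_*$. Call a node of depth $j$ *good* if
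$$|v_*|^2\ge e^{-\varepsilon_jt_j}|u_*|^{2t_j},\qquad W_*\ge\prod_{i<j}4^{-t_i}k^{-\phi_i/2},\tag{11}$$
where $\varepsilon_j=\sum_{i=1}^j\log(6Fi)/t_i$. The root is good. Since $t_i\ge2^{i-1}B/4$ for $i\ge1$, a large $B_0$ ensures $\varepsilon_j\le\varepsilon$. In particular, a good node has $|v_*|^2\ge4^{-t_j}$.

At a retained good node, put $y=\bar v_*^{\otimes m}$. The target has weight at least $1/k$. By (9) and (11),
$$M\succeq k^{-1}W_*|v_*|^{2m}yy^\top\succeq k^{-1}4^{-4L}k^{-F/2}yy^\top\succeq k^{-2F}yy^\top.\tag{12}$$
We show that every retained, good, nonterminal node has a retained good child.

**Choosing the window.** If $\phi=0$, keep $W'=W$. Otherwise, (12) gives $y^\top\hat My\ge k^{-2F}-\eta\ge\theta_S$, so $\bar v_*$ is $S$-eligible. Let $s_0$ be the least index for which it is eligible. By maximality, some $c\in\mathcal L_{s_0}$ satisfies $\langle c,\bar v_*\rangle^2\ge k^{-\phi/2}$. Take $W'=W\langle c,v\rangle^2$.

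In both cases, $W'$ satisfies the second part of (11) at depth $j'$. The calculation in (12) then gives $M'\succeq k^{-2F}yy^\top$.

**Choosing the spike directions.** The $S$ spectral intervals cover all eigenvalues of $\hat M'$ above $Z'k^{-3F}$. By Lemma D.2 and $Z'\le k$, the remaining eigenspaces carry at most half of $|y|^2$. Some index $s$ therefore has
$$|\Pi y|^2\ge\frac1{2S}=\frac1{6Fj'}.$$
This gives the first part of (11) for $v'=\Pi v^{\otimes m}$.

We must check that $(s,W')$ is admissible when $\phi>0$. Since $W'\le W$, we have $\hat M\succeq\hat M'$, and hence
$$y^\top\hat My\ge y^\top\hat M'y\ge\frac{Z'k^{-s/j'}}{2S}=\theta_s.$$
Thus $s\ge s_0$, and $c\in\mathcal L_{s_0}\subset\mathcal L_s$.

**The child is retained.** Let $\Gamma=\sum_{i\le j'}\phi_i$. Compare the target's contribution with the invariant (10):
$$k^{-1}4^{-2L}k^{-\Gamma/2}\le k^{-1}W'_*|v'_*|^2\le\big\|\mathbb E_\nu[W'v'v'^\top]\big\|\le2^{j'+1}k^{-\Gamma}\le k^{1-\Gamma}.$$
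Since $4^L\le k^K$, this yields $\Gamma\le4K+4=F$.

**The terminal node.** The depth is bounded, so the path of good nodes ends at a terminal node. There, (12) and Lemma D.2 with $\lambda=0$ give $|\Pi y|^2\ge1/2$. Together with (11) and $mt<2L$, this shows that $\mu_*$ satisfies (8). By maximality, some output point lies within $\delta R=\Delta/20$ of $\mu_*$. This proves part 1.

### D.4 The Final Round

Let $\pi(x)$ be the listed point nearest to $x$. Fix a mean $\mu$ and a listed point $c_0$ within $\Delta/20$ of it. Suppose that $\pi(\mu+g)=c$ with $|c-\mu|=h\ge\Delta/5$. Then
$$2\langle g,c-c_0\rangle\ge15h^2/16,\qquad|c-c_0|\le5h/4.$$
For each such $c$, this has probability at most $e^{-\Delta^2/400}$. Put $\zeta=k^{-a-10}$. For large $\gamma_0$, a union bound shows that $\pi(x)$ is within $\Delta/5$ of the mean that generated $x$, except with probability $\zeta$.

For every listed $c$, estimate $\Pr(\pi(x)=c)$ to within $\zeta$. Also estimate each coordinate of $\mathbb E[x\mathbf 1_{\pi(x)=c}]$ to within $\zeta R$. The coordinates of $x$ have second moments at most $2R^2$, so clipping as in Lemma 3.3 gives cost $k^{O(1)}$.

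Keep the points whose estimated probability exceeds $2\zeta$. Each is within $\Delta/5$ of a mean. Linking kept points at distance less than $\Delta/2$ therefore groups them exactly by mean.

Every discarded point has probability at most $3\zeta$. The event that $\pi(x)$ lies in group $l$ thus differs from the event that $x$ came from component $l$ with probability at most $\zeta+3\zeta k^a\le4k^{-10}$. In particular, every mean has a nonempty group.

Summing the estimates over group $l$ gives $p_l$ to within $5k^{-10}$. By Cauchy–Schwarz, it gives $p_l\mu_l$ to within
$$2k^{-5}\sqrt{R^2+d}+k^{-10}R\sqrt d\le Rk^{-4}.$$
The ratio of these estimates is within $4Rk^{-3}\le\Delta/k$ of $\mu_l$. This proves part 2. ∎

### D.5 Proofs of Lemmas D.1 and D.2

For Lemma D.1, the Gram matrix of the $y_i$ has norm at most $1+n\theta/(2Z)$. Hence
$$n\theta\le\operatorname{tr}\Big(M\sum_iy_iy_i^\top\Big)\le Z+n\theta/2.$$
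For Lemma D.2, put $z=\Pi y$. Then
$$\beta|z|^4=\beta\langle y,z\rangle^2\le z^\top Mz\le(\lambda+\eta)|z|^2.\qquad∎$$

## E Proofs of Corollaries 4.4 and 4.5

**Proof of Corollary 4.4.** The first claim combines Theorems 4.1 and 4.2. Let $r_0$ be the least integer with $r_0^{r_0}\ge\log d$. Then $r_0=(1+o(1))\log\log d/\log\log\log d$.

Theorem 4.2 localizes in $r_0$ rounds and recovers the parameters in $r_0+1$ rounds, at cost $k^{O(1)}$. Conversely, fix $b>0$ and let $r\le(1-b)r_0$. Then
$$\frac{(\log d)^{1/r}}r\ge\frac{(r_0-1)^{(r_0-1)/((1-b)r_0)}}{r_0}\longrightarrow\infty.$$
Theorem 4.1 rules out polynomial cost for both tasks. ∎

**Proof of Corollary 4.5.** We apply the simulations of Kasiviswanathan et al. [12] round by round. For the upper bound, the learner uses at most $r'=\min\{r,1+\log_2L\}$ rounds. Answer each scalar feature by randomized response from $O(\tau^{-2}\log(2Nr'))$ fresh users.

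For the lower bound, take a protocol with $n$ users, padding $n$ so that it is large. Let $q(z\mid x)$ be the probability that a given user sends $z$ on input $x$. Draw $\lceil10\log n\rceil$ proposals $z$ from $q(\cdot\mid0)$. For each proposal, request the feature
$$x\mapsto\frac{q(z\mid x)}{e\,q(z\mid0)}\in[0,1]$$
with tolerance $n^{-2}$. Accept the proposal with probability equal to the answer, clipped to $[0,1]$. Use the first accepted proposal as the user's message.

With exact answers, each proposal is accepted with probability $1/e$, and an accepted message has the correct law. The whole simulated transcript is therefore within $o(1)$ of the true one in total variation. All requests for one protocol round are made together. We obtain an $r$-round learner of cost at most $n^6$ that succeeds with probability at least $1/2$, and Theorem 4.1 applies. ∎
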